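# Optimal Scaled Relative Graph Margins for Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scaled Relative Graph (SRG) measures the robustness of a feedback loop by a distance in the complex plane. We characterize how large this distance can be made by nonlinear, time-varying controllers. The plant is unstable, rational, strictly proper and left invertible, with no imaginary zeros. The uncertainty region is compact and connected, and contains the nominal gain. We show that finite-dimensional linear periodic controllers approach the optimum, while time-invariant linear controllers in general do not. For a finite union of discs, a margin can be exceeded exactly when one of a sequence of convex problems is feasible. Other regions reduce to this case by the choice of a cover. For a scalar plant without imaginary poles, the acute phase margins which can be held over arbitrarily wide ranges of gain have supremum $\arcsin(1/\mu)$, where $\mu$ is the infimum of $\||S|+|T|\|_\infty$ over time-invariant linear designs.

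## I. Introduction

A stability margin read from a Nyquist diagram is also an objective for design. Optimizing it leads to $H_\infty$ control [1], and reveals limits of feedback which depend only on the unstable poles and zeros of the plant [2].

Chaffey, Forni and Sepulchre [3] extended stability margins to nonlinear loops, using the Scaled Relative Graph of Ryu, Hannah and Yin [4]. The resulting stability test has since been corrected [5] and extended to unbounded systems [6], [7], and its necessity has been studied in [8]. Section IV of [3] closes with the corresponding design problem: for a plant $G$ and an uncertainty with a given SRG bound, choose a controller $C$ which places $\operatorname{SRG}(CG)^{-1}$ as far as possible from the negative of that bound.

Two extreme cases are classical when $G$ is linear and time-invariant (LTI). If the bound is a disc, the problem is one of $H_\infty$ control, and nonlinear or time-varying controllers bring no improvement [9], [10]. If the bound is a real interval, obtaining a positive margin is a gain margin problem. LTI controllers then face a finite limit [2], which periodic controllers can remove [11]–[13]. These results do not determine the best margin for an interval, nor for the regions between the two extremes.

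This paper treats general compact, connected regions and all causal, incrementally stabilizing controllers, for the LTI plants of Assumption 1. The main results (Theorems 1 and 2) show that a bank of LTI filters and sinusoidal modulators does as well as any nonlinear controller. They also characterize the achievable margins by convex conditions, once the region has been covered by discs. The closed loops which meet an SRG specification do not in general form a convex set. Convexity appears when we fix the eigenvalues of an augmented closed loop and design the inner product instead.

The second part of the paper solves one case in closed form (Theorem 3). It gives the limiting phase margin, in the SRG sense, which a scalar plant can retain as the range of gains grows. For $G(s)=(s-3)/(s^2-1)$, no LTI controller tolerates a gain ratio above 9. Periodic controllers tolerate any finite ratio with any phase margin below $\phi^\star\approx15.3^\circ$, and nonlinear controllers cannot improve this threshold.

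Several tools are borrowed. Averaging a controller over time is the method of [10], and convexity through widely separated signals goes back to [14]. The Gram matrices we use are familiar from Agler's interpolation theory [15], and Lemma 6 is in the spirit of Rota's model [16]. A different convex parameterization, of LTI controllers under rank one uncertainty, is given in [17].

Section II gives background, and Section III states the main theorems. These are proved in Sections IV and V. Two examples follow in Sections VI and VII, and Section VIII concludes.

## II. Background and preliminaries

### A. Operators and scaled relative graphs

Let $L_2$ be the space of real, vector-valued, square-integrable signals on $[0,\infty)$, and $L_{2,e}$ its extension. The truncation $P_\tau$ sets a signal to zero after time $\tau$, and $\sigma_\tau$ is the delay by $\tau$. Linear operators are complexified when needed. We write $RH_\infty$ for the stable, proper, real-rational matrices. A function of frequency is *real* if $K(-\omega)=\overline{K(\omega)}$.

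An *increment* of a relation on $L_2$ is a nonzero difference $(u,y)$ of two of its input/output pairs. The SRG consists of the points
$$z=\frac{\|y\|}{\|u\|}e^{\pm j\angle(u,y)}$$
given by all increments, with $z=\infty$ if $u=0$. For real $a,b$ and $u\neq0$,
$$|az+b|=\|ay+bu\|/\|u\|.\tag{1}$$
An operator *avoids* a subset of the Riemann sphere if the closure of its SRG is disjoint from that subset.

### B. Discs and chains

A *disc* is a subset of the Riemann sphere of the form
$$D=\{x:|m(x)|\ge1\},\qquad m(x)=\frac{ax+b}{cx+d},$$
with real coefficients and $ad\ne bc$. It is one side of a vertical line or of a circle centred on the real axis. Define
$$q(A,K)=(cA+d)^*K(cA+d)-(aA+b)^*K(aA+b),$$
and write $q(A)=q(A,I)=q_2A^*A+q_1(A+A^*)+q_0I$.

By (1), a bounded linear operator $A$ avoids $D$ if and only if $q(A)\succeq\epsilon I$ for some $\epsilon>0$. Equivalently, for some $\rho<1$,
$$\|(aA+b)v\|\le\rho\|(cA+d)v\|\quad\text{for all }v.\tag{2}$$

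The Beltrami–Klein map $z\mapsto(|z|^2-1,\,2\operatorname{Re}z)/(|z|^2+1)$ sends the sphere onto the closed unit disc and identifies conjugate points. Discs are the preimages of closed half planes whose edge crosses the open unit disc. A set symmetric about the real axis is *h-convex* if its image is convex. An increment has the image
$$\frac{(\|y\|^2-\|u\|^2,\;2\langle u,y\rangle)}{\|u\|^2+\|y\|^2}.\tag{3}$$

**Definition 1.** A *chain* is a finite family of discs $D_\alpha$ whose union is connected and contains $\infty$. The associated maps and forms are denoted by $m_\alpha$ and $q_\alpha$.

**Lemma 1.** If a chain misses $0$ and $1$, its complement is a simply connected domain containing $[0,1]$.

*Proof.* Each disc meets $\mathbb R\cup\{\infty\}$ in an arc, and discs with disjoint arcs are disjoint. The union of the arcs is therefore connected. It contains $\infty$ and misses $0$ and $1$, so it misses $[0,1]$.

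The complement of the chain is open, has a convex Beltrami–Klein image, and contains a real point, so it is connected. It is simply connected because the union of the discs is connected. ∎

### C. Stabilizing controllers

Let $G=NM^{-1}=\tilde M^{-1}\tilde N$ be a doubly coprime factorization over $RH_\infty$ [18], with $M(\infty)=I$ and
$$\begin{pmatrix}\tilde X&\tilde Y\\-\tilde N&\tilde M\end{pmatrix}\begin{pmatrix}M&-Y\\N&X\end{pmatrix}=I.$$
Put $T_0=Y\tilde N$. Reversing the product gives $I-T_0=M\tilde X$ and $M\tilde Y=Y\tilde M$.

**Assumption 1.** The plant $G$ is real-rational and strictly proper, has $n$ inputs, and has a pole in the closed right half plane. The matrix $\tilde N(j\omega)$ has full column rank for every $\omega\in\mathbb R$.

This assumption holds throughout. Inner–outer factorization [18] gives
$$\tilde N=N_oB,\qquad B=U\tilde N.$$
Here $N_o,B\in RH_\infty$, the $n\times n$ matrix $B$ is unitary on the imaginary axis, and $B(\infty)=I$. The real-rational left inverse $U$ of $N_o$ is improper, but has no finite pole in the closed right half plane.

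A *controller* is any causal map $C$ between $L_{2,e}$ spaces. It is *stabilizing* if

- the equation $e=u-C(Ge+w)$ has a unique solution $e\in L_{2,e}$ for all $u,w\in L_{2,e}$;
- the map $(u,w)\mapsto(e,Ge)$ is causal and takes $L_2$ to $L_2$ with finite incremental gain.

Its *closed loop* is the map $T:u\mapsto u-e$ on $L_2$, with $w=0$. By a *periodic controller* we mean a finite-dimensional linear controller with periodic coefficients. We use the following standard form of the Youla parameterization [19].

**Lemma 2.** The closed loop of a stabilizing controller has the form $T=T_0+MQ\tilde N$, where $Q$ is causal with finite incremental gain. Conversely, if $Q$ is stable, finite-dimensional, linear and periodic, then this $T$ is the closed loop of a stabilizing periodic controller, which is LTI if $Q$ is.

*Proof.* The controller output depends on $(u,w)$ only through $Gu+w$. It is therefore the same for $(u,0)$ as for $(Y\zeta,X\zeta)$, where $\zeta=\tilde Nu$. The solution $e$ for the latter input satisfies $e=M(\tilde Xe+\tilde YGe)$. Take $Q(\zeta)=-\tilde Xe-\tilde YGe$.

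Conversely, define $C:y\mapsto v$ by $v=(Y+MQ)\zeta$ and $\zeta=\tilde My+\tilde Nv$. This is well posed because $\tilde N$ is strictly proper. In the loop, $\zeta=\tilde Nu+\tilde Mw$ and $e=M(\tilde Xu-\tilde Yw-Q\zeta)$, so $C$ is stabilizing. ∎

## III. Feedback design with scaled relative graphs

### A. The design problem

Let $\mathcal D\subset\mathbb C$ be compact, connected and symmetric about the real axis, and let it contain the nominal gain $1$. Following [3], the *margin* of a stabilizing controller is
$$r(C)=\operatorname{dist}\big(\operatorname{SRG}(CG)^{-1},-\mathcal D\big),$$
where $CG$ is restricted to its input/output pairs in $L_2$.

If $\mathcal D$ is convex and $r(C)>0$, the feedback interconnection of $CG$ with any operator $\Delta$ on $L_2$ whose SRG lies in $\mathcal D$ has incremental gain at most $1/r(C)$. This follows from [5, Cor. 1], applied to $T$ and $\Delta-I$. Assumption 1 excludes stable plants because, for them, $C=0$ has infinite margin.

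The pairs of $CG$ in $L_2$ are exactly $(u-Tu,Tu)$ with $u\in L_2$. Hence $\operatorname{SRG}(CG)^{-1}=\operatorname{SRG}(T)^{-1}-1$. Let $\mathcal D_r$ be the closed $r$-neighbourhood of $\mathcal D$. Then
$$r(C)>r\iff T\text{ avoids }\mathcal F_r:=\{1/(1-\delta):\delta\in\mathcal D_r\}.\tag{4}$$
The set $\mathcal F_r$ is compact and connected on the sphere, and contains $\infty$.

### B. A convex characterization

For an integer $h\ge1$, let
$$\Lambda=\operatorname{diag}\big(0,\tfrac1h,\tfrac2h,\dots,1\big)\otimes I_n,\qquad J=(I_n\ \cdots\ I_n)^\top,$$
each with $h+1$ blocks. Given $n\times n$ transfer matrices $Q_1,\dots,Q_h$, define the row $F=(F_0\ \cdots\ F_h)$ by
$$F_i=MQ_iB\ \ (0<i<h),\qquad F_h=T_0+MQ_hB,\qquad F_0=I-\sum_{i=1}^hF_i.\tag{5}$$

**Problem $\mathrm P_h$.** Given a chain, find $Q_1,\dots,Q_h\in RH_\infty$ and a real, continuous, Hermitian function $K$ on $\mathbb R\cup\{\infty\}$ such that, for all $\omega$ and $\alpha$,
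$$K(\omega)\succ0,\qquad q_\alpha(\Lambda,K(\omega))\succ0,\qquad J^\top K(\omega)=F(j\omega).\tag{6}$$

Since $\Lambda$ is fixed, these conditions are jointly convex in all the unknowns.

**Theorem 1.** Under Assumption 1, the following are equivalent for any chain.

1. Some stabilizing controller, possibly nonlinear and time-varying, has a closed loop which avoids the chain.
2. Some stabilizing periodic controller has a closed loop which avoids the chain.
3. Problem $\mathrm P_h$ is feasible for some $h$.

In that case $\mathrm P_h$ is feasible for all sufficiently large $h$.

**Theorem 2.** Under Assumption 1, let $\mathcal D$ be as above and $r\ge0$. The following are equivalent.

1. Some stabilizing controller has margin greater than $r$.
2. Some stabilizing periodic controller has margin greater than $r$.
3. The set $\mathcal F_r$ is covered by a chain for which some $\mathrm P_h$ is feasible.

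If $\mathcal D$ is a finite union of discs, then $\mathcal F_r$ is itself the union of a chain, and only that chain needs to be tested.

The theorems are proved at the end of Section V. We will twice need to repair a small error in the equality in (6). Suppose $K$ is Hermitian and $FJ=I$, and put $\Xi=F-J^\top K$. Then $\Xi J$ is Hermitian, and
$$K'=K+\frac{J\Xi+\Xi^*J^\top}{h+1}-\frac{J\Xi JJ^\top}{(h+1)^2}\tag{7}$$
is Hermitian, with $J^\top K'=F$ and $\|K'-K\|\le3\|\Xi\|$.

## IV. From nonlinear controllers to convex conditions

### A. Linearization

Let $\mathcal J$ be the space of bounded linear operators $R$ on $L_2$ for which there is a constant $\gamma$ with
$$\|P_\tau Rv\|\le\gamma\|P_\tau\tilde Nv\|\quad\text{for all }\tau,v.$$
Its elements are causal, and it is closed under left multiplication by causal bounded operators. A *linear loop* is an operator $A=T_0+MR$ with $R\in\mathcal J$. Every linear loop satisfies
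$$A\in\mathcal J,\qquad I-A=M(\tilde X-R).\tag{8}$$

**Lemma 3.** Let $\mathcal F$ be a compact, connected, symmetric subset of the sphere which contains $\infty$. Suppose the closed loop $T$ of a stabilizing controller avoids $\mathcal F$. Then some linear loop avoids a chain covering $\mathcal F$. If $\mathcal F$ is h-convex, the chain may be taken to be a single disc.

*Proof.* A Lipschitz map between separable Hilbert spaces has a bounded linear Gateaux derivative at some point [20, Thm. 6.42]. Apply this to $u\mapsto Q(\tilde Nu)$, with $Q$ from Lemma 2, and call the derivative $R$. Since $Q$ is causal and Lipschitz, $R\in\mathcal J$. The increments of $A=T_0+MR$ are limits of scaled increments of $T$, so $A$ avoids $\mathcal F$.

By causality, $A_\tau=\sigma_\tau^*A\sigma_\tau$ is again a linear loop. Its SRG is that of $A$ over inputs supported in $[\tau,\infty)$. The closures of these SRGs decrease to a nonempty compact set $\mathcal S$, disjoint from $\mathcal F$.

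We claim that $\mathcal S$ is h-convex. Take $z,z'\in\mathcal S$ and $\tau\ge0$. Choose an input $v$ supported after $\tau$ whose SRG point is close to $z$. Choose inputs $v_k$ supported after time $k$ whose points tend to $z'$. Normalize each input so that $\|v\|^2+\|Av\|^2=1$.

Since $v_k\to0$ weakly, the cross terms in (3) for the input $\sqrt\lambda\,v+\sqrt{1-\lambda}\,v_k$ tend to zero. Its image therefore approaches the corresponding convex combination of the two images. As $\tau$ and the accuracy of $v$ are arbitrary, the claim follows.

Separation by a line now places each point of $\mathcal F$ in the interior of a disc disjoint from $\mathcal S$. Finitely many of these discs cover $\mathcal F$, and they form a chain. If $\mathcal F$ is h-convex, one separating line suffices. By compactness, $A_\tau$ avoids the chain for large $\tau$. ∎

**Lemma 4.** If a linear loop $A$ avoids a chain, then the chain misses both $[0,1]$ and the spectrum of $A$, and $\|m_\alpha(A)\|<1$ for every $\alpha$.

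*Proof.* Inequality (2) extends to complex signals. It shows that $D_\alpha$ contains no approximate eigenvalue of $A$, and hence no boundary point of the spectrum. The union of the discs is connected and contains $\infty$, so it misses the spectrum. Thus $cA+d$ is invertible, and (2) gives the norm bound.

The operator $A$ is not bounded below, because $A\in\mathcal J$ and $\tilde N$ is strictly proper. The operator $I-A$ is not onto, by (8), because $\det M$ vanishes at an unstable pole of $G$. So $0$ and $1$ belong to the spectrum, and Lemma 1 applies. ∎

### B. Averaging functions of the loop

Extend a bounded operator $A$ on $L_2$ to $L_2(\mathbb R)$ by setting it to zero on signals supported in negative time. Fix a free ultrafilter on $\mathbb N$, and define the weak operator limit
$$\operatorname{av}(A)=\lim_k\frac1k\int_0^k\sigma_{-\tau}A\sigma_\tau\,d\tau.$$
This operator commutes with shifts, so we identify it with a bounded function of frequency.

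The map $\operatorname{av}$ is linear and contractive, takes real operators to real functions, and preserves operator inequalities, including those between block matrices. For $H\in RH_\infty$, we have $\operatorname{av}(H)=H$ and $\operatorname{av}(HA)=H\operatorname{av}(A)$.

Averaging $A$ alone need not preserve a nonconvex specification. We therefore average its holomorphic functions as well.

**Lemma 5.** Let a linear loop $A$ avoid a chain, and let $f$ be holomorphic on the complement of the chain. Then, for some $Q_f\in H_\infty$,
$$\operatorname{av}(f(A))=f(0)(I-T_0)+f(1)T_0+MQ_fB.$$

*Proof.* Write $f(x)=f(0)(1-x)+f(1)x+(1-x)g(x)x$, with $g$ holomorphic. By Lemmas 1 and 4 and Runge's theorem, $g(A)$ is a norm limit of polynomials in $A$, so it is causal. By (8),
$$f(A)=f(0)(I-T_0)+f(1)T_0+MR_f,$$
where $R_f=(f(1)-f(0))R+(\tilde X-R)g(A)A$ belongs to $\mathcal J$.

Since $\tilde N=N_oB$, we have $\|P_\tau R_fv\|\le\gamma\|P_\tau Bv\|$ for some $\gamma$. This family of inequalities is preserved by shifts, averages and weak limits. It therefore holds for $\operatorname{av}(R_f)$, first for $v$ with support bounded below, and then for all $v\in L_2(\mathbb R)$.

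Now $B$ is invertible on $L_2(\mathbb R)$. Substituting $v=B^{-1}w$ shows that $Q_f=\operatorname{av}(R_f)B^{-1}$ is causal. ∎

### C. A model with fixed eigenvalues

The next lemma replaces the unknown operator $A$ by the fixed matrix $\Lambda$, and transfers the information in $A$ to an inner product.

**Lemma 6.** Let a linear loop $A$ avoid a chain. For every sufficiently large $h$, there are functions $\ell_0,\dots,\ell_h$ and a real, bounded, self-adjoint block operator $\mathbf K$ with the following properties.

1. The $\ell_i$ are holomorphic on the complement of a chain avoided by $A$. They satisfy $\ell_i(\bar x)=\overline{\ell_i(x)}$, $\sum_i\ell_i=1$ and $\ell_i(k/h)=\delta_{ik}$.
2. The operators $\mathbf K$ and $q_\alpha(\Lambda,\mathbf K)$ are bounded below by a positive multiple of $I$.
3. $J^\top\mathbf K=(\ell_0(A)\ \cdots\ \ell_h(A))$.

*Proof.* Choose $\rho<1$ with $\|m_\alpha(A)\|<\rho$ for all $\alpha$. Then $A$ also avoids the larger chain of discs $\{|m_\alpha|\ge\rho\}$. By Lemmas 1 and 4, its complement $\Omega$ is a symmetric, simply connected domain containing $[0,1]$ and the spectrum of $A$.

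Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(0)=0$ and $\chi'(0)>0$. Let $\mathcal H$ be the Hardy space of $L_2$-valued functions on the unit disc, transported to $\Omega$ by $\chi$. Multiplication by $m_\alpha$ has norm at most $\rho$ on $\mathcal H$. For a constant function $w$,
$$\langle f,w\rangle_{\mathcal H}=\langle f(0),w\rangle.\tag{9}$$

Let $\ell_0,\dots,\ell_h$ be the Lagrange basis, for the nodes $i/h$, of the span of the kernels $1/(1-\chi(i/h)\chi(x))$. The kernel at $0$ is the constant $1$, and $\chi$ commutes with conjugation. This gives property 1.

For $v=(v_0,\dots,v_h)$ with $v_i\in L_2$, put $f_v=\sum_i\ell_iv_i$. The orthogonal projection $\Pi$ onto these functions preserves values at the nodes. Hence
$$f_{m_\alpha(\Lambda)v}=\Pi(m_\alpha f_v).\tag{10}$$

Fix a contour in $\Omega$ surrounding the spectrum of $A$, and define the bounded map
$$\Gamma f=\frac1{2\pi j}\oint(x-A)^{-1}f(x)\,dx,\qquad f\in\mathcal H.$$
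The holomorphic functional calculus gives $\Gamma f_v=\sum_i\ell_i(A)v_i$ and $\Gamma(m_\alpha f)=m_\alpha(A)\Gamma f$.

If $f$ vanishes at the nodes, it is the product of $h+1$ Blaschke factors and a function of the same norm. Both $[0,1]$ and the contour are compact in $\Omega$, so on the contour these factors have modulus below a fixed number less than one. Thus
$$\|\Gamma f\|\le\eta_h\|f\|\quad\text{if }\Pi f=0,\qquad\text{where }\eta_h\to0.\tag{11}$$

Choose $\epsilon\in(0,1)$ so that $\rho_1=\rho+3\sqrt{\epsilon/(1-\epsilon)}<1$, and take any $h$ with $\eta_h\le\epsilon$. Put $\Gamma_\epsilon f=\Gamma f-\epsilon f(0)$, and define
$$\|v\|_{\mathbf K}^2=\langle\mathbf Kv,v\rangle=\frac{\|\Gamma_\epsilon f_v\|^2}{1-\epsilon}+\epsilon\|f_v\|^2.$$
The operator $\mathbf K$ is real, and is bounded below by a positive multiple of $I$.

The function $f_{Jw}$ is the constant $w$, and $\Gamma_\epsilon w=(1-\epsilon)w$. By (9),
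$$\langle\mathbf Kv,Jw\rangle=\langle\Gamma_\epsilon f_v,w\rangle+\epsilon\langle f_v(0),w\rangle=\langle\Gamma f_v,w\rangle.$$
This is property 3.

Finally, let $m=m_\alpha$ and $f=f_v$. Then $\|\Pi(mf)\|\le\rho\|f\|$, and
$$\Gamma_\epsilon\Pi(mf)=m(A)\Gamma_\epsilon f+\epsilon\big(m(A)-m(0)\big)f(0)-\Gamma(I-\Pi)(mf).$$
By (11), the right side has norm at most $\rho\|\Gamma_\epsilon f\|+3\epsilon\|f\|$. Using (10) and the triangle inequality,
$$\|m(\Lambda)v\|_{\mathbf K}\le\rho\|v\|_{\mathbf K}+\frac{3\epsilon}{\sqrt{1-\epsilon}}\|f\|\le\rho_1\|v\|_{\mathbf K}.$$
So $\mathbf K-m(\Lambda)\mathbf Km(\Lambda)\succeq(1-\rho_1^2)\mathbf K$. Congruence by the invertible matrix $c\Lambda+d$ gives property 2. ∎

**Proposition 1.** If a linear loop avoids a chain, then $\mathrm P_h$ is feasible for all sufficiently large $h$.

*Proof.* Let $K=\operatorname{av}(\mathbf K)$. By Lemmas 5 and 6, $K$ satisfies (6) almost everywhere, with a uniform positive lower bound in the inequalities and with real parameters $Q_i\in H_\infty$. It remains to obtain continuity and rationality.

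For $0<\eta<1$, the map $\psi_\eta(s)=(s+\eta)/(1+\eta s)$ takes the closed right half plane, including $\infty$, onto a compact subset of the open right half plane. Let $K_\eta(\omega)$ be the Poisson extension of $K$, evaluated at $\psi_\eta(j\omega)$. Then $K_\eta$ is real and continuous, obeys the same lower bounds, and satisfies $J^\top K_\eta=F\circ\psi_\eta$.

As $\eta\to0$, the functions $M\circ\psi_\eta$, $B\circ\psi_\eta$ and $T_0\circ\psi_\eta$ converge uniformly to $M$, $B$ and $T_0$. Also, each $Q_i\circ\psi_\eta$ is a uniform limit of elements of $RH_\infty$. Hence the uniform distance from $F\circ\psi_\eta$ to the rows (5) with parameters in $RH_\infty$ tends to zero. For small $\eta$, the correction (7) gives a solution of $\mathrm P_h$. ∎

## V. From convex conditions to periodic controllers

We first build an LTI closed loop with $nh$ auxiliary channels, and then carry these channels on high frequencies of the actual loop. Define
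$$\hat T_0=\operatorname{diag}(T_0,0),\qquad\hat M=\operatorname{diag}(M,I_{nh}),\qquad\hat B=\operatorname{diag}(B,I_{nh}).$$
An *augmented loop* is a transfer matrix $\hat T=\hat T_0+\hat M\hat Q\hat B$ with $\hat Q\in RH_\infty$. The following lemma, which also holds for $h=0$, is proved in the Appendix.

**Lemma 7.** Let $\mathcal O$ be an open set of complex matrices. Suppose an augmented loop satisfies $\hat T(j\omega)\in\mathcal O$ for all $\omega\in\mathbb R\cup\{\infty\}$, and that a path of real matrices in $\mathcal O$ joins $\hat T(\infty)$ to $0$. Then, for each integer $k\ge1$, there is an augmented loop with frequency response in $\mathcal O$ and with $\hat Q(s)=O(s^{-k})$ at infinity.

**Proposition 2.** If $\mathrm P_h$ is feasible, then the closed loop of some stabilizing periodic controller avoids the chain.

*Proof.* *Step 1: spectral factorization.* Approximating $K$ uniformly and applying (7), we may assume that $K$ is a real-rational function of $j\omega$. Let $V=\operatorname{diag}(I,B,\dots,B)$. This matrix commutes with $\Lambda$ and is unitary on the axis. Since $VKV^*$ is positive definite on the extended axis, it has a spectral factor
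$$W^*W=VKV^*,\qquad W,W^{-1}\in RH_\infty.$$

Put $E=WVJ\in RH_\infty$. On the axis, $E^*E=J^\top KJ=I$, and
$$E^*W=FV^{-1}=\big(F_0\ \ MQ_1\ \cdots\ MQ_{h-1}\ \ \ YN_o+MQ_h\big).\tag{12}$$
The right side is stable. Hence $E$ and $E^*$ are both frequency responses of stable systems, and $E$ is a constant real isometry. Multiplying $W$ on the left by an orthogonal matrix, we may take $E=(I_n\ \ 0)^\top$.

Define $\hat T=W\Lambda W^{-1}$. On the extended axis,
$$q_\alpha(\hat T)=W^{-*}Vq_\alpha(\Lambda,K)V^*W^{-1}\succ0.\tag{13}$$
We check that $\hat T$ is an augmented loop.

- Its upper left block is $E^\top\hat TE=F\Lambda J=T_0+M\big(\sum_i\frac ihQ_i\big)B$.
- The first block of $\Lambda$ is zero, so $\hat TE=W\Lambda JB$. The lower left block thus has the right factor $B$.
- We have $E^\top(I-\hat T)=FV^{-1}(I-\Lambda)W^{-1}$. The last block of $I-\Lambda$ is zero, and $F_0=M(\tilde X-\sum_iQ_iB)$. By (12), the upper right block has the left factor $M$.

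*Step 2: roll-off.* Let $\mathcal O=\{Z:q_\alpha(Z)\succ0\text{ for all }\alpha\}$. The first and last diagonal blocks in (6) show that the chain misses $0$ and $1$. By Lemma 1, it misses $[0,1]$.

The real matrix $Z=\hat T(\infty)$ is similar to $\Lambda$, so it is upper triangular in some real orthonormal basis. In that basis, let $Z(\lambda)$ be the upper triangular matrix with entries $\lambda^{l-i}Z_{il}$. The map $Z\mapsto Z(\lambda)$ is a unital homomorphism of upper triangular matrices, and a unitary similarity when $|\lambda|=1$.

By the maximum principle, $\|m_\alpha(Z(\lambda))\|<1$ for $0\le\lambda\le1$. This joins $Z$, within $\mathcal O$, to a diagonal matrix with entries in $[0,1]$, which can then be scaled to $0$.

Choose $k$ so that $U/(1+s)^k$ is proper. By Lemma 7, we may assume that $\hat Q=O(s^{-k})$, while retaining $q_\alpha(\hat T)\succ0$ on the extended axis. In particular, $\hat T$ is now strictly proper.

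*Step 3: modulation.* For a carrier frequency $\nu>0$, define the periodic gains
$$\Phi(t)=\sqrt2\,\big(\cos(\nu t)I_n\ \cdots\ \cos(h\nu t)I_n\big),\qquad\Psi(t)=\big(I_n\ \ \Phi(t)\big).$$
Take the Youla parameter
$$Q=\Psi\hat Q\Psi^\top U.\tag{14}$$
The identity $e^{jl\nu t}(1+\partial_t)^k=(1+\partial_t-jl\nu)^ke^{jl\nu t}$ moves the improper factor of $U$ next to $\hat Q$, which absorbs it. So $Q$ is a finite sum of cascades of stable proper filters and sinusoidal gains. By Lemma 2, it defines a stabilizing periodic controller, with closed loop
$$T=\hat T_{11}+\hat T_{12}\Phi^\top B+M\Phi\hat T_{21}+M\Phi\hat T_{22}\Phi^\top B.$$

We estimate $T$ on $L_2(\mathbb R)$. If $f$ and $g$ are continuous frequency responses which vanish at infinity, then
$$\|f\,e^{j\nu t}g\|=\sup_\omega\|f(\omega+\nu)g(\omega)\|\to0\quad\text{as }|\nu|\to\infty.\tag{15}$$
The matrices $M-I$, $B-I$ and $\hat T$ are strictly proper, so (15) gives $\|T-\Psi\hat T\Psi^\top\|\to0$. Since $\Psi^\top\Psi-I$ contains only nonzero multiples of the frequency $\nu$, it also gives $\|\hat T^*(\Psi^\top\Psi-I)\hat T\|\to0$. For each form $q$ of the chain, it follows that
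$$q(T)=q_0I+\Psi\big(q(\hat T)-q_0I\big)\Psi^\top+o(1)$$
in operator norm. Here $q_0>0$, because the chain misses $0$.

Define $g\ge0$ by $g(\omega)^2=\max\{0,\ q_0-\lambda_{\min}(q(\hat T(j\omega)))\}$. This function is continuous, vanishes at infinity, and satisfies $\sup g^2<q_0$. By (15),
$$\|\Psi g^2\Psi^\top\|=\|g\Psi^\top\Psi g\|\to\sup g^2.$$
Hence $q(T)\succeq(q_0-\sup g^2-o(1))I$. By causality, the same bound holds on $L_2$. For large $\nu$, the closed loop therefore avoids every disc of the chain. ∎

*Proof of Theorems 1 and 2.* In Theorem 1, statement 1 implies statement 3, for all large $h$, by Lemma 3 and Proposition 1. Statement 3 implies statement 2 by Proposition 2, and statement 2 implies statement 1.

Theorem 2 follows in the same way from (4), with $\mathcal F=\mathcal F_r$ in Lemma 3. If $\mathcal D$ is a finite union of discs, so are $\mathcal D_r$ and $\mathcal F_r$, and Theorem 1 applies directly. ∎

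## VI. Example 1: regions for which LTI control is optimal

We first recover the classical situation of [9], [10], in which the auxiliary channels can be discarded.

**Corollary 1.** Suppose that $\mathcal D$ is a finite union of discs which all contain $1$, or that $\mathcal D_r$ is h-convex. If some stabilizing controller has margin greater than $r$, then so does a finite-dimensional LTI controller.

*Proof.* In both cases $\mathcal F_r$ is covered by a chain, with $\mathrm P_h$ feasible, whose discs all contain $\infty$. This follows from Theorem 1 in the first case, and from Lemma 3 and Proposition 1 in the second.

Such discs have $q_2\le0$. The augmented loop obtained in Step 2 above therefore satisfies
$$q(\hat T_{11})\succeq E^\top q(\hat T)E\succ0.$$
Its block $\hat T_{11}$ is the closed loop with Youla parameter $\hat Q_{11}U\in RH_\infty$. ∎

## VII. Example 2: phase margin over a wide range of gains

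Now let $G$ be scalar, with no poles on the imaginary axis. For $\kappa>1$ and $0<\phi<\pi/2$, consider the region
$$\mathcal D_{\kappa,\phi}=\{ke^{j\theta}:1/\kappa\le k\le\kappa,\ |\theta|\le\phi\}.$$
Define
$$\mu=\inf_C\ \sup_\omega\big(|S(j\omega)|+|T(j\omega)|\big),\qquad S=1-T,$$
where the infimum is over finite-dimensional stabilizing LTI controllers. This is the unweighted robust performance cost of [21].

**Theorem 3.** Let $G$ be a scalar plant which satisfies Assumption 1 and has no imaginary poles. Let $0<\phi<\pi/2$.

1. If $\mu\sin\phi<1$, then for every $\kappa$ some stabilizing periodic controller has a positive margin for $\mathcal D_{\kappa,\phi}$. A single carrier suffices.
2. If $\mu\sin\phi>1$, then for all sufficiently large $\kappa$ no stabilizing controller has a positive margin for $\mathcal D_{\kappa,\phi}$.

*Proof.* Put $\xi=\tan(\phi/2)$ and, for $k>0$, define
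$$\theta_k(x)=\frac{kx}{kx+1-x},\qquad m_k=\xi(2\theta_k-1).$$
Under $x=1/(1-\delta)$, the disc $D_k=\{|m_k|\ge1\}$ corresponds to $|\delta-k|\le\xi|\delta+k|$. This latter disc is inscribed in the sector $|\arg\delta|\le\phi$, and contains the arc $\{ke^{j\theta}:|\theta|\le\phi\}$.

For $h=1$ we have $m_k(\Lambda)=\xi\Sigma$, where $\Sigma=\operatorname{diag}(-1,1)$. This does not depend on $k$, so all the discs impose the same condition.

If $F=(1-t\ \ \ t)$, the positive semidefinite solutions of $J^\top K=F$ are
$$K=F^*F+\beta\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\beta\ge0.\tag{16}$$
They have $\det K=\beta$. The matrix $K-\xi^2\Sigma K\Sigma$ has diagonal entries $(1-\xi^2)K_{ii}$, and its determinant is $(1+\xi^2)^2$ times
$$\beta-\sin^2\phi\,\Big[\beta\big(|t|+|1-t|\big)^2+\big(\beta-|t(1-t)|\big)^2\Big].\tag{17}$$

*Part 1.* Choose an LTI closed loop $t$ and an acute angle $\phi'>\phi$ with $\sin\phi'\sup_\omega(|t|+|1-t|)<1$. Finitely many discs $D_k$ for the angle $\phi'$ form a chain covering the image of $\mathcal D_{\kappa,\phi}$.

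Take $\beta=|t(1-t)|+\eta$ in (16), with $\eta>0$. The last square in (17) is then at most $\beta\eta$. For small $\eta$, expression (17) with the angle $\phi'$ is positive at every frequency. So $\mathrm P_1$ is feasible, and Proposition 2 applies.

*Part 2.* Suppose positive margins exist for arbitrarily large $\kappa$. We show that $\mu\sin\phi\le1$.

For each integer $i$, Lemma 3 gives a linear loop $A_i$ which avoids every $D_k$ with $1\le k\le i$. Any one of these discs belongs to a chain drawn from the same family. Lemmas 4 and 5 then give
$$\|2\theta_k(A_i)-I\|\le1/\xi,\qquad\operatorname{av}(\theta_k(A_i))=T_0+MQ_{ik}B.$$
Since $MB$ is bounded away from zero on the axis, the $Q_{ik}$ are uniformly bounded in $H_\infty$.

Let $Q=\lim_k\lim_iQ_{ik}$, with both limits taken pointwise along the ultrafilter. By Montel's theorem, $Q$ is a real element of $H_\infty$. Put $t=T_0+MQB$.

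Fix $s$ in the open right half plane. Consider the $C^*$-algebra of bounded sequences of operators on $L_2$, modulo null sequences. The functional $(Z_i)\mapsto\lim_i\operatorname{av}(Z_i)(s)$, evaluated by Poisson extension, is a state on this algebra. The Gelfand–Naimark–Segal construction represents it by a unit vector $e$ in a Hilbert space.

Let $\Theta_k$ represent the sequence $(\theta_k(A_i))_{i\ge k}$. Let $P$ be the weak limit of $\Theta_k$ along the ultrafilter. Then
$$t(s)=\langle Pe,e\rangle,\qquad\|2P-I\|\le1/\xi.$$
The functions $\theta_k$ satisfy a resolvent identity, which gives
$$\Theta_k(I-\Theta_l)=\frac{k}{l-k}(\Theta_l-\Theta_k).$$
Taking limits in $l$ and then in $k$ shows that $P^2=P$.

The Gram matrix $K$ of $(I-P)e$ and $Pe$ has the form (16) with $t=t(s)$. The operator $2P-I$ changes the sign of the first vector and fixes the second, so $\xi^2\Sigma K\Sigma\preceq K$. Hence (17) is nonnegative. If $\beta>0$, this gives
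$$|t(s)|+|1-t(s)|\le1/\sin\phi.\tag{18}$$
If $\beta=0$, it gives $t(s)\in\{0,1\}$, and (18) again holds.

Finally, let $\mathcal O$ be the open ellipse $|x|+|1-x|<1/\sin\phi+\epsilon$. The smoothing in Proposition 1 replaces $Q$ by an element of $RH_\infty$ for which $T_0+MQB$ takes values in $\mathcal O$. Lemma 7, with $h=0$, then makes $QU$ proper. By Lemma 2, the result is the closed loop of a stabilizing LTI controller. So $\mu\le1/\sin\phi+\epsilon$ for every $\epsilon>0$. ∎

**Corollary 2.** In Theorem 3, suppose that $G$ has exactly one pole $p$ and one finite zero $z$ in the right half plane, both simple. Put $d=|z-p|/(z+p)$. The threshold $\phi^\star=\arcsin(1/\mu)$ satisfies
$$\tan^2\frac{\phi^\star}{2}=\exp\left(-\pi\,\frac{\mathsf K(\sqrt{1-d^2})}{\mathsf K(d)}\right),$$
where $\mathsf K$ is the complete elliptic integral of the first kind, as a function of the modulus.

*Proof.* By the last paragraph of the preceding proof, $\mu$ is the infimum of $\sup(|t|+|1-t|)$ over $t\in H_\infty$ with $t(z)=0$ and $t(p)=1$. By convexity, $t$ may be taken real.

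The function $2t-1$ must therefore take values in an ellipse with foci $\pm1$ and major semi-axis $1/\sin\phi$. Its semi-axes sum to $\cot(\phi/2)$. By the Schwarz–Pick lemma, such a function exists exactly when the pseudohyperbolic distance between the foci is at most $d$.

Schwarz's conformal map of this ellipse onto the unit disc sends the foci to $\pm\sqrt k$, where the modulus $k$ has nome $\tan^4(\phi/2)$ [22, Ch. VI]. Their distance is $2\sqrt k/(1+k)$. By Landen's transformation, this is the modulus with nome $\tan^2(\phi/2)$. Equating it to $d$ gives the formula. ∎

For $G(s)=(s-3)/(s^2-1)$, we obtain $d=1/2$, $\phi^\star\approx15.3^\circ$ and $\mu\approx3.80$.

**Remark 1.** For the plants of Corollary 2, take $\mathcal D=[1/\kappa,\kappa]$. Every LTI controller has zero margin once $\kappa>\max\{z/p,p/z\}$, by the gain margin bound of [2]. In contrast, for every $\kappa$, the supremal margin over all stabilizing controllers lies between $1/(\mu\kappa)$ and $1/\kappa$.

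The lower bound follows from Theorem 3, since $\mathcal D_r$ lies in some $\mathcal D_{\kappa',\phi}$ when $r<(\sin\phi)/\kappa$. The upper bound holds because a feasible chain cannot contain $x=1$, which corresponds to $\delta=0$.

## VIII. Conclusions

For the LTI plants of Assumption 1, we have characterized the SRG margins achievable by causal feedback. Nonlinear controllers offer no advantage over periodic linear ones. Time variation offers none when the forbidden region is h-convex, but can turn a zero margin into a positive one otherwise. The design conditions are convex once a cover by discs is fixed, and they give an exact limit for the phase margin over wide ranges of gain.

Three questions remain. First, the problem posed in [3] also allows nonlinear plants, which are not covered here. Second, the controller (14) relies on the plant model at the carrier frequencies, and may strongly amplify sensor noise there. The SRG margin does not penalize this, and a bandwidth constraint would lead to a different problem. Third, the smallest number of carriers needed for a given margin is unknown, although one suffices in Theorem 3.

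## Appendix: Proof of Lemma 7

By the Weierstrass theorem, we may take the path to be a real matrix polynomial $\pi$, with $\pi(0)=0$ and $\pi(1)=\hat T(\infty)=\hat Q(\infty)$. Replacing $\pi(x)$ by $\pi(x^k)$, we may assume that $\pi(x)=O(x^k)$ at $0$. The polynomial maps a complex neighbourhood of $[0,1]$ into $\mathcal O$.

On the imaginary axis, the function
$$\vartheta(s)=\frac1l\sum_{i=1}^l\frac1{1+2^{-i}s}$$
has real part in $[0,1]$ and imaginary part of modulus at most $4/l$. For large $l$, the frequency response of $H=\pi\circ\vartheta$ therefore lies in a compact subset of $\mathcal O$. Moreover, $H\in RH_\infty$, $H(0)=\hat Q(\infty)$ and $H(s)=O(s^{-k})$. Define
$$\hat Q_\epsilon(s)=H(\epsilon s)+\frac{\hat Q(s)-\hat Q(\infty)}{(1+\epsilon s)^k},$$
and let $\hat T_\epsilon$ be the corresponding augmented loop. Then $\hat Q_\epsilon=O(s^{-k})$.

As $\epsilon\to0$, we have $\hat T_\epsilon(j\omega)-\hat T(j\omega)\to0$ uniformly for $|\omega|\le\epsilon^{-1/2}$. Since $\hat T_0$, $\hat M-I$ and $\hat B-I$ are strictly proper, we also have $\hat T_\epsilon(j\omega)-H(j\epsilon\omega)\to0$ uniformly for $|\omega|\ge\epsilon^{-1/2}$. Both comparison functions range over compact subsets of $\mathcal O$. Hence $\hat T_\epsilon$ takes values in $\mathcal O$ for small $\epsilon$. ∎
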